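\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pr}{pr}
\newcommand{\calR}{\mathcal R}
\newcommand{\eps}{\epsilon}
\newcommand{\gls}{\hat\beta_{GLS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An elementary proof of the consistency of generalized least squares
under spatial confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Gilbert, Ogburn and Datta: under
infill asymptotics, generalized least squares (GLS) with a Mat\'ern or square
exponential working covariance and a nugget estimates a linear exposure effect
consistently, for any continuous spatial confounder, provided that the exposure
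contains some noise. We first use that noise as an instrument to obtain a
one-line identity for the estimation error. We then show that whitening makes
the confounder negligible, by checking this for a single cosine wave. The proof
needs no reproducing kernel Hilbert space, eigenfunction expansion, universality
theorem or determinant inequality, and it adds no assumptions. The result for
confounding by a random function follows by conditioning.
\end{abstract}

\section{Introduction}\label{sec:intro}

``Spatial confounding'' arises when an exposure and an outcome share an
unrecorded cause that varies continuously over the study region. Since
\citet{clayton}, a usual response has been to give the regression a spatially
correlated error and fit it by generalized least squares (GLS). Opinions on
this remedy have differed. \citet{hodges} doubted that it corrects for the
omitted variable, whereas \citet{paciorek} found that it reduces bias when the
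exposure varies on a finer scale than the confounder.

\citet{gilbert} answered the question asymptotically. Their main theorem says
that GLS is consistent on a fixed domain whenever the confounder is continuous
and the exposure has an independent noise component. Their proof treats the
numerator and the denominator of the estimator separately. For the numerator,
they truncate the Mercer expansion of the working kernel, invert the truncated
covariance by the Woodbury formula, and pass to the limit in the Gram matrix of
the eigenfunctions. This handles confounders in the reproducing kernel Hilbert
space (RKHS), and a cited universality theorem extends it to continuous ones.
For the denominator, they combine a lemma on cross terms with a Schur
complement, the determinant inequalities of Minkowski and Hadamard, and the
adjugate formula.

Subsequent theory has addressed other settings. \citet{datta} study when the
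slope between two Gaussian random fields is estimable. \citet{huang} analyzes
GLS under spectral observations and refers to \citet{gilbert} for point samples
with a nugget. \citet[Proposition 1]{engh} bounds the conditional mean squared
error of GLS for regional averages, and deduces consistency on assuming that
the information in the exposure diverges and dominates the squared norm of the
whitened confounder. In the present setting those are the facts that require
proof. We know of no proof of the theorem other than the original one.

Here we prove it in two steps. The first is an identity in which the
estimation error is multiplied by an ordinary sample average, so that the GLS
denominator never has to be studied. The second is a deterministic lemma on
whitening, proved from the Cauchy--Schwarz inequality and the
Stone--Weierstrass theorem. Together they take about a page
(Section~\ref{sec:proof} of the Supplement).

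\section{Data generation process}\label{sec:dgp}

\subsection{Outcome model}

We use the data generation process (DGP) of \citet{gilbert}. The domain
$\calR\subset\mathbb R^d$ is compact; they also take it to be convex, which we
do not need. The locations $S_1,S_2,\ldots$ are i.i.d.\ with a density on
$\calR$. The outcome $Y_i\in\mathbb R$ and exposure $X_i\in\mathbb R^p$ at
$S_i$ satisfy
\begin{equation}\label{eq:plm}
Y_i=X_i^\top\beta^*+g(S_i)+\eps_i,\qquad
\eps_i\text{ i.i.d.},\quad E(\eps_i)=0,\quad \var(\eps_i)=\tau_0^2<\infty,
\end{equation}
where $g(\cdot):\calR\to\mathbb R$ is unobserved.

\subsection{Exposure model and spatial confounding}

The exposure is a function $h(\cdot):\calR\to\mathbb R^p$ of location plus
noise,
\begin{equation}\label{eq:exp}
X_i=h(S_i)+\eta_i,\qquad
\eta_i\text{ i.i.d.},\quad E(\eta_i)=0,\quad \var(\eta_i)=V,
\end{equation}
with $V$ finite and positive definite. The sequences $(S_i)$, $(\eps_i)$ and
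$(\eta_i)$ are mutually independent. Spatial confounding is correlation between
$g(S_i)$ and $h(S_i)$, and it is left unrestricted.

We write $Y,\eps$ for the $n$-vectors and $X,\eta$ for the $n\times p$ matrices
with one row per observation. For a function $f(\cdot)$, the symbol $f$ stands
for its values at the first $n$ locations, stacked in the same way. The norm
$\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

\section{Analysis model and the consistency of its estimator}

\subsection{Analysis model}\label{sec:model}

The analyst chooses a kernel $K(\cdot,\cdot)$ and a nugget $\tau^2>0$, and
computes
\begin{equation}\label{eq:gls}
\gls=(X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1}Y,\qquad
\Sigma=K+\tau^2I,\quad K_{ij}=K(S_i,S_j).
\end{equation}
This is the least squares coefficient of $\Sigma^{-1/2}Y$ on $\Sigma^{-1/2}X$.
If $X$ is rank deficient we use the Moore--Penrose inverse; the proof shows that
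the probability of this event tends to zero.

The Mat\'ern kernel with variance $\sigma^2$, decay $\phi$ and smoothness
$\nu<\infty$ is
\[
K(s,t)=\sigma^2\,\frac{2^{1-\nu}}{\Gamma(\nu)}\,x^\nu\mathcal K_\nu(x)
=\frac{\sigma^2}{\Gamma(\nu)}\int_0^\infty e^{-x^2/(4y)}\,y^{\nu-1}e^{-y}\,dy,
\qquad x=\phi\|s-t\|,
\]
where the second form is the standard integral for the Bessel function
$\mathcal K_\nu=\mathcal K_{-\nu}$ \citep[Equation 10.32.10]{olver}. By
$\nu=\infty$ we mean the square exponential kernel
$\sigma^2\exp(-\phi\|s-t\|^2)$. We use just one property of these kernels:
there is a random vector $\Omega\in\mathbb R^d$ such that
\begin{equation}\label{eq:spec}
K(s,t)=\sigma^2E\cos\{\Omega^\top(s-t)\},\qquad
\pr(\Omega\in B)>0\text{ for every open ball }B.
\end{equation}
Indeed, a standard normal vector $N$ has $E\cos(N^\top v)=e^{-\|v\|^2/2}$. So
one can take $\Omega=\sqrt{2\phi}\,N$ if $\nu=\infty$, and otherwise
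$\Omega=\phi N/\sqrt{2G}$ with $G\sim\mathrm{Gamma}(\nu,1)$ independent of $N$.

\subsection{Consistency of GLS under spatial confounding}

\begin{theorem}[\citealp{gilbert}, Theorem 1]\label{thm:gls}
Suppose that the data follow \eqref{eq:plm} and \eqref{eq:exp} with fixed
continuous functions $g(\cdot)$ and $h(\cdot)$. Fix any
$\tau^2,\sigma^2,\phi\in(0,\infty)$ and $\nu\in(0,\infty]$, and use the
corresponding Mat\'ern kernel in \eqref{eq:gls}. Then $\gls\to_p\beta^*$ as
$n\to\infty$.
\end{theorem}

We describe the two ideas of the proof here. First, $\eta$ is correlated with
the exposure and independent of everything else in \eqref{eq:plm}, so it is an
instrument. It is unobserved, but a proof can still use it. If the error in the
fitted values, $X(\gls-\beta^*)$, is multiplied by $\eta^\top/n$, the matrix in
front of $\gls-\beta^*$ becomes $\eta^\top X/n$. This matrix is free of
$\Sigma$ and converges to $V$. After two trace calculations, all that is left
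to show is $\|\Sigma^{-1/2}g\|=o(\sqrt n)$.

Second, that property survives linear combinations and uniform limits, so it is
enough to check it for a cosine wave. By \eqref{eq:spec}, the working kernel
puts positive weight on waves of nearly the same frequency, and this is why
whitening suppresses the wave. The argument applies to every sequence of
locations.

Several ingredients come from earlier work. The prewhitening viewpoint, the
target $g^\top\Sigma^{-1}g=o(n)$ and the passage to uniform limits are due to
\citet{gilbert}. So is the trace bound for $\Sigma^{1/2}\eta$, which appears in
the determinant argument of their Lemma 2. \citet{woodward} interpret
fine-scale exposure variation as an instrument. The random frequency in
\eqref{eq:spec} is Bochner's representation, in the form used by
\citet{rahimi}. That the support of its distribution governs what a kernel can
approximate is known from the theory of universal kernels
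\citep{micchelli,sriperumbudur}, and Lemma~\ref{lem:white} is a direct use of
this idea. One could also bypass the Mercer expansion with the ridge regression
identity of \citet{zhdanov}, but that route still needs the RKHS and a proof
that it is dense. Our contribution is the error identity \eqref{eq:key} and the
direct bound for a wave. No result from these papers is assumed in the proof.

\subsection{Consistency of GLS under endogeneity}

\begin{theorem}[\citealp{gilbert}, Theorem 2]\label{thm:endo}
Theorem~\ref{thm:gls} remains true if $(g(\cdot),h(\cdot))$ is a random function
with almost surely continuous paths, independent of
$(S_i,\eps_i,\eta_i)_{i\ge1}$.
\end{theorem}

As in the original paper, this follows by conditioning on the two functions
(Section~\ref{sec:endo}).

\section{Conclusion}

We have derived the consistency of GLS under spatial confounding from one
identity and one lemma, keeping the full generality of the original theorem:
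vector exposures, errors with only two moments, continuous $g(\cdot)$ and
$h(\cdot)$, and arbitrary fixed kernel parameters. \citet{gilbert} remark that
any universal kernel can replace the Mat\'ern. Section~\ref{sec:ext} shows that
our proof covers this case too, and that the locations need not be random. Like
the original theorem, our result does not cover covariance parameters estimated
from the outcomes or the validity of interval estimates.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large Supplementary materials\end{center}

\section{Consistency of GLS: Proof of Theorem \ref{thm:gls}}\label{sec:proof}

\begin{proof}
Let $P$ be the orthogonal projection onto the column space of
$\Sigma^{-1/2}X$, so that $\Sigma^{-1/2}X\gls=P\Sigma^{-1/2}Y$. Substituting
$Y=X\beta^*+g+\eps$ and multiplying on the left by $\eta^\top\Sigma^{1/2}/n$
gives
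\begin{equation}\label{eq:key}
\frac{\eta^\top X}{n}\,(\gls-\beta^*)
=\left(\frac{\Sigma^{1/2}\eta}{\sqrt n}\right)^{\!\top}
\left(\frac{P\Sigma^{-1/2}\eps}{\sqrt n}
+\frac{P\Sigma^{-1/2}g}{\sqrt n}\right).
\end{equation}
The matrix $\eta$ is independent of $\Sigma$, and $\eps$ is independent of
$(\Sigma,P)$. Since $\tr(\Sigma)=n(\sigma^2+\tau^2)$,
$\Sigma\succeq\tau^2I$ and $\tr(P)\le p$,
\[
E\|\Sigma^{1/2}\eta\|^2=n(\sigma^2+\tau^2)\tr(V),\qquad
E\|P\Sigma^{-1/2}\eps\|^2=\tau_0^2\,E\tr(P\Sigma^{-1}P)\le p\tau_0^2/\tau^2.
\]
Also $\|P\Sigma^{-1/2}g\|\le\|\Sigma^{-1/2}g\|=o(\sqrt n)$ for every realization
of the locations, by Lemma~\ref{lem:white} below. By Markov's inequality, the
right side of \eqref{eq:key} is therefore $O_p(1)\,o_p(1)$. On the left side,
the law of large numbers gives
\[
\frac{\eta^\top X}{n}=\frac1n\sum_{i=1}^n\eta_i\{h(S_i)+\eta_i\}^\top\to_p V.
\]
As $V$ is invertible, $X$ has rank $p$ with probability tending to one, and
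$\gls\to_p\beta^*$.
\end{proof}

\begin{lemma}\label{lem:white}
Let the kernel satisfy \eqref{eq:spec}. For every fixed sequence of locations
$s_1,s_2,\ldots\in\calR$ and every continuous $f(\cdot):\calR\to\mathbb R$, we
have $\|\Sigma^{-1/2}f\|=o(\sqrt n)$.
\end{lemma}

\begin{proof}
Because $\|\Sigma^{-1/2}f\|/\sqrt n\le\sup_s|f(s)|/\tau$, the functions for
which the conclusion holds form a vector space closed under uniform limits. The
linear combinations of the waves $\cos(\omega^\top s+\theta)$, with
$\omega\in\mathbb R^d$ and $\theta\in\mathbb R$, form an algebra that contains
the constants and separates points. By the Stone--Weierstrass theorem they
approximate every continuous function on $\calR$ uniformly. We may thus assume
that $f(s)=\cos(\omega^\top s+\theta)$.

Put $r=\|\Sigma^{-1/2}f\|$ and $u=\Sigma^{-1}f$. Then
\[
r^2=u^\top f=u^\top Ku+\tau^2\|u\|^2,
\]
so $\|u\|\le r/\tau$ and $u^\top Ku\le r^2$. Let
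$Z(s)=\cos(\Omega^\top s+\theta)$ be the same wave with the random frequency
$\Omega$. By \eqref{eq:spec},
\begin{equation}\label{eq:wave}
E\{(u^\top Z)^2\}
\le E\,\Big|\sum_{j=1}^n u_j\,e^{\mathrm i(\Omega^\top s_j+\theta)}\Big|^2
=\frac{u^\top Ku}{\sigma^2}\le\frac{r^2}{\sigma^2}.
\end{equation}

Fix $\delta>0$, and let $A$ be the event that $|Z(s)-f(s)|\le\delta$ for all
$s\in\calR$. As $\calR$ is bounded, $A$ occurs whenever $\Omega$ is close enough
to $\omega$. Hence $q=\pr(A)$ is positive, and it does not depend on $n$. On
$A$, the Cauchy--Schwarz inequality gives
\[
r^2=u^\top Z+u^\top(f-Z)\le|u^\top Z|+r\delta\sqrt n/\tau.
\]
Now take expectations given $A$. By \eqref{eq:wave},
$E(|u^\top Z|\mid A)\le E|u^\top Z|/q\le r/(\sigma q)$, and so
\[
r\le\frac1{\sigma q}+\frac{\delta\sqrt n}{\tau}.
\]
Thus $\limsup_n r/\sqrt n\le\delta/\tau$ for every $\delta>0$.
\end{proof}

\section{Consistency under endogeneity: Proof of Theorem \ref{thm:endo}}
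\label{sec:endo}

By independence, conditioning on $(g(\cdot),h(\cdot))$ leaves the distribution
of the locations and errors unchanged. For each $\delta>0$,
Theorem~\ref{thm:gls} therefore gives
$\pr\{\|\gls-\beta^*\|>\delta\mid g(\cdot),h(\cdot)\}\to0$ almost surely. The
unconditional probability tends to zero by bounded convergence. \qed

\section{Other kernels and sampling designs}\label{sec:ext}

The following two remarks are not used in the proofs above.

\medskip\noindent\textit{Universal kernels.}
Let $K(\cdot,\cdot)$ be a continuous covariance function that is universal,
meaning that linear combinations of the functions $K(\cdot,t)$, $t\in\calR$,
approximate every continuous function on $\calR$ uniformly. In
Lemma~\ref{lem:white} we may then assume that $f(\cdot)=K(\cdot,t)$. With $r$
and $u$ as before, the Cauchy--Schwarz inequality for covariances gives
\[
r^4=(u^\top f)^2\le K(t,t)\,u^\top Ku\le K(t,t)\,r^2,
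\]
so $r$ is bounded and the lemma holds. The rest of the proof uses the kernel
only through $\Sigma\succeq\tau^2I$ and
$\tr(\Sigma)\le n\{\max_sK(s,s)+\tau^2\}$. Both theorems thus hold for every
universal kernel.

\medskip\noindent\textit{Fixed locations.}
Random sampling was used only to obtain $\eta^\top h/n\to_p0$. For any fixed
sequence of locations in $\calR$, this follows from
\[
E\|\eta^\top h/n\|^2=\frac{\tr(V)}{n^2}\sum_{i=1}^n\|h(s_i)\|^2=O(1/n).
\]
Both theorems thus hold for such a sequence, whether or not it is dense in
$\calR$.

\end{document}
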